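\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\no{\multimap}
\def\sm{\setminus}

\title{Identification and Sharp Bounds of Causal Effects\\ in AMP Essential Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine what a Markov equivalence class of Gaussian AMP chain graphs implies about causal effects, with no assumption on which member is the true one. A joint effect is identifiable if and only if every possibly causal path in the essential graph starts with a strong edge. Otherwise, the distinct possible effects can be listed with polynomial delay. Moreover, the sharp bounds on the effect of one variable on another can be computed in time $4^{\omega}$ times a polynomial, where $\omega$ is the size of the largest clique of non-strong undirected edges. This is so although there may be exponentially many possible effects even when $\omega=1$. Finally, we show that computing the bounds is NP-hard for unbounded $\omega$, for joint interventions, and for minimally oriented chain graphs. The last reduction also answers a question of Pe\~{n}a (2018) in the negative, unless P $=$ NP.
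\end{abstract}

\section{INTRODUCTION}

AMP chain graphs \citep{AMP2001} describe linear causal models whose Gaussian errors may be dependent \citep{Pena2016}. Conditional independences determine such a graph only up to Markov equivalence, and the equivalence class is summarized by its essential graph \citep{AP2006}. Since equivalent graphs may disagree on the result of an intervention, two questions arise. Which causal effects do all the members of the class agree on? And when they disagree, what is the exact range of their answers?

For directed acyclic graphs (DAGs), much is known. \citet{Maathuis2009} list the possible effects of a single intervention, and \citet{Nandy2017} those of a joint one. \citet{Perkovic2020} proves that an effect is identifiable exactly when every proper possibly causal path starts with a directed edge, and \citet{Guo2021} list the possible effects without repetition. These results do not carry over to chain graphs, not even when the essential graph is a DAG. For instance, $X \ra Y \la B$ is the only DAG in its class, but it is equivalent to $X - Y \la B$, where $X$ has no effect on $Y$.

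For chain graphs and some of their generalizations, identification from a known graph is studied by \citet{Pena2016} and \citet{PenaBendtsen2017}. The closest work on an unknown graph is that of \citet{Pena2018}. He gives an algorithm that finds the strong edges, i.e.\ those common to the whole class. He then uses them to list the adjusting sets for a single intervention, under the assumption that the true graph has as few undirected edges as possible (it is maximally oriented). In the example above, this assumption discards the graph without an effect. Without the assumption, his options are to enumerate the class or to accept loose bounds. He leaves open whether a similar result holds for minimally oriented graphs.

In this paper, we answer the two questions above for the whole class. First, we prove that the strong edges decide identifiability for arbitrary sets of treatments and outcomes (Theorem \ref{the:id}), and we list the distinct possible effects with polynomial delay (Theorem \ref{the:enum}). The list may be exponentially long even when the essential graph has no undirected edge. Our main result is that the smallest and largest effect of a node on another can nevertheless be computed without the list, in time that is exponential only in the size of the largest clique of non-strong undirected edges (Theorem \ref{the:bounds}). We then show that the open problem has a negative answer unless P $=$ NP: Recognizing the adjusting sets of the minimally oriented graphs is NP-complete (Theorem \ref{the:min}). Lastly, we show that the exponential factor and the restriction to a single treatment in the main result are unavoidable under standard complexity assumptions (Theorem \ref{the:hard}).

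Section \ref{sec:pre} fixes the notation and recalls known facts. Section \ref{sec:ops} develops the tools for moving within a class. Sections \ref{sec:id}, \ref{sec:bounds} and \ref{sec:hard} treat identifiability, bounds and hardness, respectively. Section \ref{sec:dis} discusses limitations and open problems.

\section{PRELIMINARIES}\label{sec:pre}

Our graphs have a node set $V$ of size $n$, and any two nodes are joined by at most one edge, directed or undirected. We write a singleton as its element. The parents, children, neighbors and adjacents of $X \subseteq V$ in a graph $G$ are denoted by $Pa_G(X)$, $Ch_G(X)$, $Ne_G(X)$ and $Ad_G(X)$, where a neighbor is a node joined by an undirected edge. The subgraph induced by $U$ is $G_U$. We write $A \no B$ for ``$A \ra B$ or $A - B$''. A node $B$ is \emph{reachable} from $A$ if $A=B$ or $A \no \cdots \no B$, and $Re_G(X)$ is the set of nodes reachable from $X$. The graph is a \emph{chain graph} (CG) if it has no semidirected cycle, i.e.\ no edge $A \ra B$ with $A$ reachable from $B$. The \emph{chain components} of a CG are the connected components of its undirected edges. They admit a topological ordering. A non-empty set $U$ is \emph{linked} if $G_U$ is connected when the edge types are ignored. The \emph{parts} of a set are its maximal linked subsets.

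A \emph{triple} $(A,B,C)$ consists of two distinct non-adjacent nodes $A$ and $C$, its ends, that are both adjacent to the middle node $B$. It is a \emph{triplex} if $A \no B$, $C \no B$, and at least one of these edges is directed. Otherwise, we call it \emph{plain}. So, a triple is plain when it has an edge directed out of $B$ or two undirected edges. We will often use the following consequence.
\begin{equation}
\text{If $(A,B,C)$ is plain and $A \ra B$, then $B \ra C$.} \tag{P}
\end{equation}
Under the AMP interpretation, Markov equivalence amounts to having the same adjacencies and triplexes \citep[Theorem 5]{AMP2001}. From now on, we fix an equivalence class and call its CGs the \emph{members}. Whether a triple is plain does not depend on the member.

A set $W$ is \emph{initial in} a member if every edge between $W$ and $V \sm W$ is directed out of $W$. It is \emph{initial} if it is initial in some member.

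\subsection{ESSENTIAL GRAPHS}

The \emph{essential graph} (EG) $G^*$ has the adjacencies of the members. It has $A \ra B$ when some member has this edge and no member has $A \la B$. Its remaining edges are undirected. An edge of $G^*$ is \emph{strong} if every member has it, with the same type. \citet[Theorem 2]{Pena2018} shows how to find the strong edges. The following facts are known. Items (a) and (c) are due to \citet[Theorem 3.2, Lemmas 3.2 and 3.3]{AP2006}, and (b) follows from \citet[Corollary 2]{Pena2018}.

\begin{lemma}\label{lem:eg}
(a) $G^*$ is a member. (b) In a chain component of $G^*$, either all the edges are strong or none is. We call the component \emph{weak} if it has a non-strong edge. (c) A weak component is chordal, and all its nodes have the same parents in $G^*$.
\end{lemma}

A member is \emph{maximally oriented} if all its undirected edges are strong. By Lemma \ref{lem:eg}, these members are the graphs obtained from $G^*$ by orienting each weak component without creating a directed cycle or a triplex inside it. Maximum cardinality search gives such an orientation from an ordering of the component, and the ordering can start with any complete set in any order \citep[Section 2]{AP2006}. All the maximally oriented members have the same chain components, which we call \emph{atoms}. An atom is either a node of a weak component or an entire non-weak component of $G^*$.

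A member is \emph{minimally oriented} if the directed edges of no other member form a proper subset of its own. We take this characterization \citep[Lemma 2]{Pena2018} as the definition.

\subsection{CAUSAL EFFECTS}

Let $p=\mathcal{N}(0,\Sigma)$ be a regular Gaussian distribution. It is Markovian with respect to a CG $G$ exactly when it is the distribution of the solution of
\[
V = \beta_G V + \epsilon_G, \qquad \epsilon_G \sim \mathcal{N}(0,\Lambda_G),
\]
where the entry $(B,A)$ of $\beta_G$ is zero unless $A \ra B$ is in $G$, and the off-diagonal entry $(A,B)$ of $\Lambda_G^{-1}$ is zero unless $A - B$ is in $G$ \citep{AMP2001}. The parameters are determined by $p$ and $G$, because the equations are the regressions of each chain component on the preceding ones. Below, $p$ is always Markovian with respect to the members. ``Almost every $p$'' refers to Lebesgue measure on the parameters of any fixed member.

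The intervention $do(x)$ replaces the equations for the nodes in $X$ with constants, and leaves the errors unchanged \citep{Pena2016}. We write $p_G(y|do(x))$ for the resulting distribution of a set $Y$ disjoint from $X$. This effect is \emph{identifiable} in a set of members if it is the same for all of them, for every $p$ and $x$. For single nodes $X$ and $Y$, its mean is $\tau_G(X,Y)\,x$, where the \emph{total effect} $\tau_G(X,Y)$ is the sum, over the directed paths from $X$ to $Y$, of the products of the edge coefficients. The \emph{adjusting set} of the node $X$ in $G$ is $Ne_G(X) \cup Pa_G(X \cup Ne_G(X))$.

Given $W \subseteq V$, let $J^W$ be the inverse of $\Sigma_{WW}$ padded with zeros to an $n \times n$ matrix. For distinct nodes $X$ and $Y$, let
\[
f_{XY}(W) = (J^W \Sigma)_{XY}.
\]
This is the coefficient of $X$ in the regression of $Y$ on $W$. It is zero if $X \notin W$ or $Y \in W$. We will use covariate adjustment in the following form.

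\begin{lemma}\label{lem:reg}
If $W$ is initial in a member $G$ and contains the node $X$ but no child of $X$, then $\tau_G(X,Y)=f_{XY}(W)$. The set of nodes from which $X$ is reachable in $G$ is such a set.
\end{lemma}

\begin{proof}
A directed path from $X$ leaves $W$ with its first edge and never returns. So, both sides are zero if $Y \in W$. Otherwise, let $R = V \sm W$ and omit the subscript $G$. Then $R = (I-\beta_{RR})^{-1}(\beta_{RW} W + \epsilon_R)$. Moreover, $\epsilon_R$ is independent of $W$, since $W$ is a union of chain components and a function of $\epsilon_W$. Hence, $f_{XY}(W)$ is the entry $(Y,X)$ of $(I-\beta_{RR})^{-1}\beta_{RW}$, which is the sum over the directed paths from $X$ to $Y$. The last claim holds because $G$ has no semidirected cycle.
\end{proof}

\section{OPERATIONS ON EQUIVALENT CGs}\label{sec:ops}

We say that a member $M$ \emph{refines} a member $G$ if $M$ has all the directed edges of $G$. Given members $G$ and $H$, let $G \circ H$ be the result of replacing each undirected edge of $G$ with the edge that $H$ has between the same nodes.

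\begin{lemma}\label{lem:ops}
Let $G$ and $H$ be members.
\begin{enumerate}
\item[(a)] $G \circ H$ is a member.
\item[(b)] If $W$ is initial in $H$, then replacing $H_W$ in $H$ with a CG equivalent to $H_W$ gives a member.
\item[(c)] The intersection of two initial sets is initial. Moreover, for any nested sequence of initial sets, there is a maximally oriented member in which all of them are initial.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A semidirected cycle of $G \circ H$ is one of $G$ if it uses a directed edge of $G$, and one of $H$ otherwise. So, there is none. In a triplex, neither $G$ nor $H$ has an edge out of the middle node, and $G$ has an edge into it. Thus, it is a triplex of $G \circ H$. A plain triple has in $G$ either an edge out of the middle node, which is kept, or two undirected edges, which are both copied from $H$. Thus, it remains plain.

(b) The edges between $W$ and $V \sm W$ leave $W$ and, so, no semidirected cycle appears. A triple with its middle node outside $W$ is unchanged. A triple with its middle node in $W$ and an end outside $W$ is plain before and after. The other triples lie in $W$.

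(c) Let $W$ be initial in $H$ and $W'$ be initial in $G$. Replace $H_W$ with $G_W$. In the resulting member, $W \cap W'$ is initial, and so is every superset of $W$ that was initial in $H$. Applying this to a nested sequence, from the largest set down, gives a member $G'$ in which all the sets are initial. Finally, take $G' \circ M$ for any maximally oriented $M$.
\end{proof}

\begin{lemma}\label{lem:source}
Let $G$ be a member, and let $U$ be a linked set that contains no triplex. Then, $G_U$ has a chain component from which all of $U$ is reachable in $G_U$.
\end{lemma}

\begin{proof}
Otherwise, $G_U$ has two chain components without parents. A shortest path between them in $G_U$ has no chords and, so, any three consecutive nodes on it form a plain triple. Its first edge is directed out of the first component. By (P), its last edge is directed into the second, which is a contradiction.
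\end{proof}

A \emph{constraint} either requires or forbids a given directed edge. Forbidding $A \ra B$ leaves both $A - B$ and $A \la B$ possible. The members that satisfy a set of constraints form a \emph{subclass}, if there are any. The next lemma is an application of a result on temporal reasoning.

\begin{lemma}\label{lem:test}
Given $G^*$ and a set of constraints, one can decide in polynomial time whether some member satisfies them, and find one if so. In particular, one can decide whether a set is initial.
\end{lemma}

\begin{proof}
\citet{BK2010} decide in polynomial time whether a conjunction of clauses of the form
\[
(u_1=v_1 \wedge \dots \wedge u_k=v_k) \Rightarrow (z_0>z_1 \vee \dots \vee z_0>z_l), \qquad k,l \geq 0,
\]
each with or without the further disjunct $z_0=z_1=\dots=z_l$, is satisfiable over the rationals. Assign a rational $t_A$ to each node $A$. For adjacent nodes, read $t_A>t_B$ as $A \ra B$ and $t_A=t_B$ as $A - B$. This produces all and only the CGs with the adjacencies of $G^*$. A triple $(A,B,C)$ is plain when $t_B>t_A \vee t_B>t_C \vee t_A=t_B=t_C$. It is a triplex when $t_A \geq t_B$, $t_C \geq t_B$, and not both are equalities. A constraint reads $t_A>t_B$ or $t_B \geq t_A$. All these conditions are conjunctions of clauses of the form above. A member is found by adding one constraint at a time.
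\end{proof}

\citet[Theorem 3]{SP2015} connect any two members by splits and mergings of chain components. We need a connection that stays within a subclass, in the spirit of the result of \citet{Chickering1995} for DAGs.

\begin{lemma}\label{lem:zigzag}
Any two members $G$ and $H$ of a subclass are joined by a sequence of members of the subclass in which, of any two consecutive ones, one refines the other.
\end{lemma}

\begin{proof}
It suffices to find a sequence of members that have all the directed edges common to $G$ and $H$, and no directed edge that is in neither. The members $G \circ H$ and $H \circ G$ are of this kind, they refine $G$ and $H$ respectively, and they have the same undirected edges. So, we may assume that $G$ and $H$ have the same chain components. We use induction on $n$ and then on the number of edges where $G$ and $H$ differ.

Let $T$ be a chain component without children in $H$. If $T$ has no children in $G$ either, apply the induction hypothesis to $V \sm T$ and extend the sequence by Lemma \ref{lem:ops}(b). Otherwise, let $L$ be the first component in a topological ordering of $G$ that has a parent in $T$. Obtain $G'$ from $G$ by making the edges from $T$ to $L$ undirected. By the choice of $L$, it is not reachable from $T$ through a third component. Hence, $G'$ is a CG.

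Consider a modified edge, say $A \ra B$ in $G$ with $A \in T$ and $B \in L$. Then, $A \la B$ is in $H$. There is no triple $(C,A,B)$, because it would be plain in $G$ and a triplex in $H$. A triple $(A,B,C)$ is plain in $H$. By (P), $G$ and hence $G'$ have $B \ra C$, so that the triple is plain in $G'$. Thus, $G'$ is a member. Now, $G' \circ H$ is $G$ with the edges from $T$ to $L$ reversed. Both $G$ and $G' \circ H$ refine $G'$, and the induction hypothesis applies to $G' \circ H$ and $H$.
\end{proof}

\section{IDENTIFIABLE EFFECTS}\label{sec:id}

In this section, $X$ and $Y$ are disjoint sets of nodes. A \emph{causal path} in a member is a directed path from $X$ to $Y$ whose only node in $X$ is the first.

\subsection{GRAPHICAL CRITERION}

We begin by computing what happens to the equations when edges lose their direction.

\begin{lemma}\label{lem:refine}
Let $M$ refine $G$. Write $\beta_M=\beta_1+\beta_2$, where $\beta_1$ holds the coefficients of the edges that are undirected in $G$, and $\beta_2$ holds the rest. Then,
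\begin{equation}\label{eq:refine}
\beta_G=(I-\beta_1)^{-1}\beta_2, \quad \text{i.e.} \quad \beta_G=\beta_2+\beta_1\beta_G.
\end{equation}
If, moreover, the first edge of every causal path in $M$ is directed in $G$, then $p_G(y|do(x))=p_M(y|do(x))$.
\end{lemma}

\begin{proof}
Partition the matrices according to a topological ordering of the chain components of $G$. Then, $\beta_1$ is block diagonal and nilpotent, $\Lambda_M$ is block diagonal, and $\beta_2$ is strictly block lower triangular. Therefore,
\[
V=(I-\beta_1)^{-1}\beta_2 V+(I-\beta_1)^{-1}\epsilon_M
\]
expresses each component of $G$ as a linear function of the preceding ones plus an error independent of them. This proves (\ref{eq:refine}), and that $\epsilon_G=(I-\beta_1)^{-1}\epsilon_M$.

Let $V'$ be the random vector produced by $do(x)$ in $G$, and let $V''=\beta_G V'+\epsilon_G$. The two vectors agree outside $X$, and $V''=\beta_1V''+\beta_2V'+\epsilon_M$. Let $D$ consist of $Y$ and the nodes with a directed path to $Y$ in $M_{V \sm X}$. By assumption, the rows of $\beta_1$ in $D$ vanish in the columns in $X$. Hence, $V'_A=(\beta_MV'+\epsilon_M)_A$ for all $A \in D$. Since $Pa_M(D) \subseteq D \cup X$, these equations say that $V'_D$ is also the vector produced by $do(x)$ in $M$.
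\end{proof}

We call a path \emph{unsettled} in a subclass if it is a causal path in some member of the subclass, whereas some other member of the subclass has its first edge undirected or reversed.

\begin{lemma}\label{lem:unsettled}
(a) If a subclass has no unsettled path, then $p(y|do(x))$ is identifiable in it. (b) Otherwise, let $A \ra V_1 \ra \cdots \ra V_k$ be a shortest unsettled path. Then, there is a $p$ for which the coefficient of $x_A$ in the mean of $V_k$ under $do(x)$ is one in all the members of the subclass that have $A \ra V_1$, and zero in all its other members.
\end{lemma}

\begin{proof}
Item (a) follows by applying Lemma \ref{lem:refine} to each step of the sequence in Lemma \ref{lem:zigzag}.

For (b), call the path $\rho$, and let it be directed in the member $G$ of the subclass. Any chord of $\rho$ points forward in $G$. Since $\rho$ is shortest, $V_1,\ldots,V_k$ has no chords, and any chord $A \ra V_i$ with $i \geq 2$ is in every member of the subclass. Define $p$ by $G$ with $\Lambda_G=I$, coefficient one on the edges of $\rho$, and zero on the other edges.

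Let $H$ be in the subclass. Each node outside $\rho$ is independent of all the other nodes and, so, the non-zero entries of $\beta_H$ join nodes of $\rho$. As $A$ is the only node of $\rho$ in $X$, the coefficient in the statement is $\tau_H(A,V_k)$. By Lemma \ref{lem:reg}, it equals $f_{AV_k}(W)$, where $W$ is the set of nodes from which $A$ is reachable in $H$.

If $H$ does not have $A \ra V_1$, then $V_1 \in W$. Under $p$, the node $A$ is independent of the remaining nodes given $V_1$. Thus, $f_{AV_k}(W)=0$. Suppose now that $H$ has $A \ra V_1$. Given $j$, let $i \leq j$ be the largest index such that $V_i$ is adjacent to $A$. Then, $A \ra V_i$ is in $H$. The path $A,V_i,\ldots,V_j$ is chordless and directed in $G$, so its triples are plain, and it is directed in $H$ by (P). Hence, $A$ is the only node of $\rho$ in $W$, and $f_{AV_k}(W)=\Sigma_{AV_k}/\Sigma_{AA}=1$.
\end{proof}

A \emph{possibly causal path} is a path $V_0,\ldots,V_k$ in $G^*$ from $X$ to $Y$ whose only node in $X$ is $V_0$, and in which every edge is either $V_i \ra V_{i+1}$ or a non-strong undirected edge.

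\begin{theorem}\label{the:id}
The effect $p(y|do(x))$ is identifiable in the equivalence class if and only if every possibly causal path starts with a strong edge.
\end{theorem}

\begin{proof}
A path that is unsettled in the whole class is a possibly causal path with a non-strong first edge. So, the if part follows from Lemma \ref{lem:unsettled}(a).

Conversely, let $\rho$ be shortest among the possibly causal paths with a non-strong first edge. Since $G^*$ is a CG, the nodes of $\rho$ in any weak component are consecutive. They form a chordless path, because a chord would give a shorter path of the same kind. Orient each weak component by maximum cardinality search, starting at the first node of $\rho$ in it if there is one. By (P), $\rho$ is directed in the resulting member. Its first edge is not strong and, thus, $\rho$ is unsettled. The effect is then not identifiable by Lemma \ref{lem:unsettled}(b).
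\end{proof}

Once the strong edges are labeled, the criterion can be checked in linear time by searching backwards from $Y$.

\subsection{ENUMERATION OF THE POSSIBLE EFFECTS}

When the criterion fails, the algorithm in Table \ref{tab:enum} lists the possible effects. It is first called with no constraints. The idea of branching on a shortest offending path is due to \citet{Guo2021}. Note that an edge has three possible states in a CG, but two branches suffice: There is no need to tell $A - B$ from $A \la B$.

\begin{table}[t]
\caption{Algorithm for listing the possible effects.}\label{tab:enum}
\begin{center}
\begin{tabular}{|rl|}
\hline
& In: $G^*$, the sets $X$ and $Y$, and constraints that define a subclass.\\
& Out: One member of the subclass for each possible effect.\\
&\\
1 & If the subclass has no unsettled path, then output any member of it and return\\
2 & Let $A \ra B$ be the first edge of a shortest unsettled path\\
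3 & Call the algorithm with the added constraint that requires $A \ra B$\\
4 & Call the algorithm with the added constraint that forbids $A \ra B$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{the:enum}
Every member has the same effect $p(y|do(x))$, for all $p$, as some member output by Table \ref{tab:enum}. For almost every $p$, the members output have pairwise different effects. The algorithm runs with polynomial delay.
\end{theorem}

\begin{proof}
The calls form a binary tree whose leaves partition the class. So, the first claim follows from Lemma \ref{lem:unsettled}(a). Given two outputs, apply Lemma \ref{lem:unsettled}(b) to the call where they were separated. Some coefficient of the mean of $Y$ differs between them for some $p$. The difference is a rational function of the parameters and, thus, it is non-zero almost everywhere.

Both branches of a call contain members, and the tree has depth at most $n^2$. It remains to find a shortest unsettled path $A,V_1,\ldots,V_k$ in polynomial time. Paths with $k=1$ are found with Lemma \ref{lem:test}. For $k \geq 2$, use that lemma to list the nodes $A \in X$ and $V_1,V_2 \notin X$ such that some member of the subclass has $A \ra V_1 \ra V_2$ and another does not have $A \ra V_1$. For each choice, breadth-first search over ordered pairs of adjacent nodes finds a shortest sequence $V_1,V_2,\ldots,V_k$ outside $X$ that ends in $Y$, and in which any three consecutive nodes form a plain triple. By (P), every such sequence yields an unsettled path. Conversely, a shortest unsettled path has this form, because $V_1,\ldots,V_k$ has no chords.
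\end{proof}

\begin{corollary}\label{cor:children}
Let $X$ be a single node. Members in which $X$ has the same children give the same effect of $X$ on any $Y$. Moreover, all and only the adjusting sets of $X$ in the members can be listed, without repetition, with polynomial delay.
\end{corollary}

\begin{proof}
The subclass defined by the children of $X$ has no unsettled path, which proves the first claim. For $Y=V \sm X$, the leaves of the algorithm are exactly these subclasses. Let $N=Ad_G(X) \sm Ch_G(X)$. The adjusting set consists of $N$ and the nodes $C$ such that $(X,B,C)$ is a triplex for some $B \in N$. Hence, the adjusting set and the children determine each other.
\end{proof}

\section{SHARP BOUNDS}\label{sec:bounds}

In this section, $X$ and $Y$ are single nodes, and we write $\tau_G$ and $f$ for $\tau_G(X,Y)$ and $f_{XY}$. The \emph{sharp bounds} are the minimum and the maximum of $\tau_G$ over the members. Let $\omega$ be the size of the largest complete set in a weak component, with $\omega=1$ if there is no weak component.

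Enumeration is not an efficient way to the bounds. Consider the EG with the edges $X \ra C_i \la B_i$ and $C_i \ra Y$ for $i=1,\ldots,k$. Here $\omega=1$, and the EG is the only maximally oriented member. However, any subset of the edges $X \ra C_i$ can be made undirected. By (\ref{eq:refine}), each of the $2^k$ subset sums of the products along the paths $X \ra C_i \ra Y$ is a possible total effect.

We proceed in two steps. We first show that the possible total effects are the values of $f$ on a few intervals of initial sets. We then optimize $f$ over each interval by dynamic programming.

\subsection{INTERVALS OF INITIAL SETS}

A \emph{base} is a set $V \sm Re_M(L)$, where $M$ is a maximally oriented member and $L$ is an atom. It is initial in $M$.

\begin{lemma}\label{lem:bases}
There are at most $n\omega 2^{\omega}$ bases. They can be listed, each with a member $M$ that defines it, in time $2^{\omega}n^{O(1)}$.
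\end{lemma}

\begin{proof}
We claim that $Re_M(L)$ depends only on $L$ and $S=Pa_M(L) \cap K$, where $K$ is the component of $G^*$ that contains $L$. If $K$ is not weak, then $L=K$. If $K$ is weak, then (P) implies that a node in $K \sm L$ is reachable from $L$ exactly when it ends a chordless path in $K$ that starts at $L$ and whose second node is not in $S$. By Lemma \ref{lem:eg}, any other component of $G^*$ is included in $Re_M(L)$ if one of its parents is in $Re_M(L)$, and it is disjoint from $Re_M(L)$ otherwise. The claim follows by induction along a topological ordering of $G^*$.

For weak $K$, the pairs $(L,S)$ that occur are those with $L \cup S$ complete, and maximum cardinality search gives a member for each. A chordal graph on $K$ has at most $|K|$ maximal complete sets, which can be found in polynomial time. Each accounts for at most $\omega 2^{\omega}$ pairs.
\end{proof}

Let $Z$ be initial. We say that $Z$ \emph{excludes}
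\begin{enumerate}
\item[(i)] the middle node of every triplex that has no node in $Z$, and
\item[(ii)] the node $C$ of every plain triple $(A,B,C)$ with $A \in Z$ and $B \notin Z$.
\end{enumerate}
In case (ii), every member in which $Z$ is initial has $A \ra B \ra C$. So, no node in $Z$ is excluded.

\begin{lemma}\label{lem:values}
The values $\tau_G$ over the members $G$ are exactly the values $f(W)$ over the pairs $(Z,W)$ such that $Z$ is a base, $W \supseteq Z$ is initial, $X \in W \sm Z$, and $Z$ excludes no node in $W$.
\end{lemma}

\begin{proof}
Given such a pair, take a member $G$ in which $Z$ and $W$ are initial. Obtain $H$ by making all the edges within $W \sm Z$ undirected. This is a CG, since $Z$ and $W$ remain initial. Only the triples whose middle node is in $W \sm Z$ may have changed. There are three cases.
\begin{description}
\item[Case 1] An end is outside $W$. Then, the triple is plain in both graphs.
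\item[Case 2] Both ends are in $W \sm Z$. Then, it is plain in $H$. It is plain in $G$ by (i).
\item[Case 3] An end is in $Z$ and the other is in $W$. Then, it is a triplex in $H$. It is a triplex in $G$ by (ii).
\end{description}
So, $H$ is a member. Moreover, $Ch_H(X)=Ad_H(X) \sm W$, and $\tau_H=f(W)$ by Lemma \ref{lem:reg}.

Conversely, let $G$ be any member and $T$ its chain component that contains $X$. Note that $T$ is linked and contains no triplex. By Lemma \ref{lem:ops}(a), some maximally oriented $M$ refines $G$. By Lemma \ref{lem:source}, there is an atom $L \subseteq T$ with $T \subseteq Re_M(L)$. Let $Z=V \sm Re_M(L)$ and $W=Z \cup T$. No node in $Pa_G(T)$ is reachable from $T$ in $G$, nor therefore in $M$. Hence, $Pa_G(T) \subseteq Z$ and $W$ is initial in $M$.

A triplex with its middle node in $T$ has its ends in $W$, and not both in $T$. So, no node in $T$ is excluded by (i). If $C \in T$ were excluded by (ii), then $M$ would have $A \ra B \ra C$ with $A \in Z$ and $B \in T$. Then, $G$ would have the triplex $A \ra B - C$, which is a contradiction. Thus, $(Z,W)$ is a pair as in the statement. Finally, the children of $X$ in $G$ are in $Re_M(L) \sm T$, and its other adjacents are in $W$. So, $X$ has the same children in $G$ as in the member $H$ built above from $(Z,W)$. By Corollary \ref{cor:children}, $\tau_G=\tau_H=f(W)$.
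\end{proof}

A union of initial sets need not be initial, as the ends of $A - B - C$ show. Nevertheless, the following holds.

\begin{lemma}\label{lem:plus}
Let $Z$ be initial. Among the initial supersets of $Z$ that have no node excluded by $Z$, there is one, $Z^+$, that includes all the others. Specifically, $Z^+=V \sm Re_M(E)$, where $E$ is the set of excluded nodes and $M$ is any maximally oriented member in which $Z$ is initial.
\end{lemma}

\begin{proof}
For any such $M$, the set $V \sm Re_M(E)$ is initial, includes $Z$ and avoids $E$. Conversely, let $W \supseteq Z$ be initial and avoid $E$. By Lemma \ref{lem:ops}(c), $W$ is initial in some such $M$ and, then, $W \subseteq V \sm Re_M(E)$. So, it suffices to show that $Re_M(E)$ does not depend on $M$. We show this for its intersection with each component $K$ of $G^*$, in topological order.

If a parent of $K$ is in $Re_M(E)$, then so is all of $K$. Assume that this is not the case. Then, the intersection consists of the nodes reachable from $E \cap K$ in $M_K$. If $K$ is not weak, then $M_K$ does not depend on $M$. So, let $K$ be weak, and recall that all its nodes have the same parents in $G^*$.

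\begin{description}
\item[Case 1] A node in $K$ is excluded by (i). One end of the triplex is a parent of $K$. The other end is not adjacent to it, so it is outside $K$ and is a parent of $K$ too. These ends form a triplex with every node in $K$. They are outside $Z$, and hence so is $K$. Thus, $K \subseteq E$.

\item[Case 2] A node $C \in K$ is excluded by (ii) through a triple $(A,B,C)$ that is not within $K$. Then, $M$ has $A \ra B \ra C$. The node $A$ is not a parent of $K$, as it is not adjacent to $C$. Hence, $B \notin K$, and $B$ is a parent of $K$. By acyclicity, $A$ is neither in $K$ nor a child of $K$. So, $(A,B,C')$ is a plain triple for every $C' \in K$. Again, $K \subseteq E$.

\item[Case 3] Otherwise, the nodes in $E \cap K$ are those excluded by (ii) through triples within $K$. Let $U$ be a part of $K \sm Z$. For $C \in U$, let $a(C)=Ad_{G^*}(C) \cap K \cap Z$. If $B \ra C$ is in $M_U$, then $a(C) \subseteq a(B)$, because $K$ contains no triplex. Moreover, $C$ is excluded exactly when this inclusion is strict for some such $B$. By Lemma \ref{lem:source}, all of $U$ is reachable in $M_U$ from one node $R$, so that $a(R)=\bigcup_{B \in U} a(B)$. Therefore, $C$ is reachable from $E \cap K$ if and only if $a(C) \neq \bigcup_{B \in U} a(B)$. This condition does not involve $M$. Finally, no node in $K \cap Z$ is reachable from $E$. \qedhere
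\end{description}
\end{proof}

\subsection{DYNAMIC PROGRAMMING ALGORITHM}

Fix a base $Z$ with $X \in Z^+ \sm Z$. By Lemmas \ref{lem:values} and \ref{lem:plus}, our task is to maximize $f(W)$ over the initial sets $W$ with $Z \cup X \subseteq W \subseteq Z^+$. We call a set $U \subseteq Z^+ \sm Z$ \emph{removable} if $Z^+ \sm U$ is initial. For removable $U$, define
\[
d(U)=f(Z^+ \sm U)-f(Z^+), \qquad h(U)=\max\{d(R) \mid R \subseteq U \sm X \text{ is removable}\}.
\]
The empty set is removable, and $h(\emptyset)=0$. The maximum that we seek is $f(Z^+)+h(Z^+ \sm Z)$.

\begin{lemma}\label{lem:dp}
Let $U$ be a non-empty removable set.
\begin{enumerate}
\item[(a)] The parts $U_1,\ldots,U_r$ of $U$ are removable, and $h(U)=h(U_1)+\dots+h(U_r)$.
\item[(b)] $h(U)$ is the largest of the following numbers: $d(U)$, provided that $X \notin U$, and $h(U \sm L)$ for each atom $L \subseteq U$ such that $U \sm L$ is removable.
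\item[(c)] If $U$ is linked, then $U=Z^+ \sm Z'$ for some base $Z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $W$ is initial in a member $G$, then $p(W)$ is the product of $p(L \mid Pa_G(L))$ over the chain components $L \subseteq W$ of $G$. Comparing the quadratic forms in the exponents gives $J^W=\sum_L (J^{L \cup Pa_G(L)}-J^{Pa_G(L)})$. Consequently,
\begin{equation}\label{eq:sum}
f(W)=\sum_{L \subseteq W} \big[ f(L \cup Pa_G(L))-f(Pa_G(L)) \big].
\end{equation}
Let $R \subseteq U$ be removable, and take a member $G$ in which $Z^+ \sm R$ and $Z^+$ are initial. No edge joins two of the sets $R_i=R \cap U_i$. Therefore, each $Z^+ \sm R_i$ is initial in $G$, and each chain component of $G$ within $R$ lies in one $R_i$. So, the sets $R_i$ are removable, and $d(R)=\sum_i d(R_i)$ by (\ref{eq:sum}). Taking $R=U$ shows that the parts are removable. Conversely, the union of any removable sets $R_i \subseteq U_i$ is removable by Lemma \ref{lem:ops}(c). Hence, the maximum can be taken in each part separately.

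(b) None of the numbers exceeds $h(U)$. Let $R$ attain $h(U)$. If $R=U$, we are done. Otherwise, take a maximally oriented member in which $Z^+ \sm U$ and $Z^+ \sm R$ are initial. Let $L$ be the first atom within $U \sm R$ in a topological ordering of that member. Then, $(Z^+ \sm U) \cup L$ is initial in it. So, $U \sm L$ is removable and includes $R$.

(c) Take a maximally oriented $M$ in which $Z^+ \sm U$ and $Z^+$ are initial. The set $U$ is a union of atoms. It contains no triplex, since it is disjoint from $Z$ and has no excluded node. By Lemma \ref{lem:source}, $U \subseteq Re_M(L)$ for some atom $L \subseteq U$. No node in $Z^+ \sm U$ is reachable from $L$. So, we can take $Z'=V \sm Re_M(L)$.
\end{proof}

\begin{table}[t]
\caption{Algorithm for computing the sharp upper bound.}\label{tab:bounds}
\begin{center}
\begin{tabular}{|rl|}
\hline
& In: $G^*$, the covariance matrix $\Sigma$, and two nodes $X$ and $Y$.\\
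& Out: The largest total effect of $X$ on $Y$ in the equivalence class.\\
&\\
1 & For each base $Z$\\
2 & \hspace{0.3cm} Compute $Z^+$ by Lemma \ref{lem:plus}\\
3 & \hspace{0.3cm} If $X \in Z^+ \sm Z$ then\\
4 & \hspace{0.7cm} Compute $h(Z^+ \sm Z)$ recursively: Split each set into its parts by Lemma \ref{lem:dp}(a),\\
& \hspace{0.7cm} evaluate each part by Lemma \ref{lem:dp}(b), and store its value for reuse\\
5 & \hspace{0.7cm} Record $f(Z^+)+h(Z^+ \sm Z)$\\
6 & Return the largest number recorded\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{the:bounds}
Given $G^*$ and a rational $\Sigma$, the sharp bounds on the total effect of $X$ on $Y$, and members that attain them, can be computed in time $4^{\omega}$ times a polynomial in the size of the input.
\end{theorem}

\begin{proof}
The strong edges, and thus the atoms, can be found in polynomial time by Lemma \ref{lem:test}. The algorithm in Table \ref{tab:bounds} returns the upper bound by Lemmas \ref{lem:values}--\ref{lem:dp}. It considers at most $n\omega 2^{\omega}$ bases. For each of them, line 4 evaluates at most $n\omega 2^{\omega}$ linked sets, by Lemma \ref{lem:dp}(c). Apart from the recursive calls, an evaluation takes two regressions and, for each of at most $n$ atoms, a test by Lemma \ref{lem:test} and a split into parts. Every stored value is a difference of two regression coefficients and, so, has polynomial size. Tracing back the maximizers gives an optimal pair $(Z,W)$, and the proof of Lemma \ref{lem:values} turns it into a member. For the lower bound, replace every maximum with a minimum.
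\end{proof}

In particular, the time is polynomial whenever $\omega=O(\log n)$. This puts no restriction on the degrees, on the number of non-strong directed edges, or on the components with strong edges.

\section{HARDNESS RESULTS}\label{sec:hard}

\subsection{MINIMALLY ORIENTED CGs}

\citet[Theorem 3]{Pena2018} recognizes the adjusting sets of the maximally oriented members by a simple test around $X$. We now show that no polynomial-time test, local or not, does the same for the minimally oriented members, unless P $=$ NP. Moreover, bounding an effect over these members is hard in cases where Theorem \ref{the:bounds} bounds it over all the members in polynomial time.

\begin{theorem}\label{the:min}
It is NP-complete to decide whether a given set is the adjusting set of a node $X$ in some minimally oriented member. It is NP-hard to compute the largest total effect of $X$ on a node $Y$ over the minimally oriented members. Both statements hold even if $G^*$ is a DAG.
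\end{theorem}

\begin{proof}
A member $H$ is minimally oriented exactly when, for each of its directed edges, no member avoids both that edge and all the directed edges absent from $H$. So, the first problem is in NP by Lemma \ref{lem:test}.

Consider a formula in conjunctive normal form with non-empty clauses. Build a DAG $M$ with the nodes $X$ and $Y$, a node $B_u$ for each variable $u$, nodes $A_\ell$, $A'_\ell$ and $Q_\ell$ for each literal $\ell \in \{u, \neg u\}$, and a node $C_j$ for each clause $j$. Its edges are
\[
X \ra B_u, \qquad A_u \ra B_u \la A_{\neg u}, \qquad A_\ell \ra Q_\ell \la A'_\ell, \qquad X \ra C_j \ra Y,
\]
and $Q_\ell \ra C_j$ whenever $\ell$ is in clause $j$. There are no triangles. Hence, any two edges into the same node form a triplex, and all the other triples are plain. Each of $B_u$, $Q_\ell$ and $C_j$ has at least two parents. So, in any member, no edge into such a node is reversed and at most one is undirected. By (P), the edges out of $Q_\ell$ and $C_j$ are strong. The remaining edges leave nodes without parents. It follows that $G^*=M$, and that the members are exactly the CGs obtained from $M$ by making undirected some edges out of the nodes $X$, $A_\ell$ and $A'_\ell$, at most one into each node.

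Say that a member $H$ \emph{chooses} the literal $\ell$ of the variable $u$ if it has $A_\ell - B_u$. It cannot choose both $u$ and $\neg u$. We make three observations.
\begin{itemize}
\item If $H$ chooses a literal $\ell$ in clause $j$, then it has $X \ra B_u - A_\ell \no Q_\ell \ra C_j$. Hence, it has $X \ra C_j$.

\item If $H$ is minimally oriented and has $X \ra C_j$, then it chooses a literal in clause $j$. Indeed, making this edge undirected must create a semidirected cycle. So, $C_j$ is reachable from $X$ without using the edge, and hence $Q_\ell$ is reachable from $X$ for some $\ell$ in the clause. The set $\{A_\ell,A'_\ell,Q_\ell\}$ can be entered only through $B_u - A_\ell$.

\item For every truth assignment, some minimally oriented member chooses exactly the true literals. Indeed, making just their edges $A_\ell \ra B_u$ undirected gives a CG, because the parents of $\{A_\ell,B_u\}$ then have no parents or neighbors. Take a minimally oriented member whose directed edges are among those of this CG. Note that it has all the edges $X \ra B_u$.
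\end{itemize}
The adjusting set of $X$ is empty exactly when all the edges at $X$ are directed. By the observations, this happens in some minimally oriented member if and only if the formula is satisfiable.

Finally, define $p$ by $M$ with all the coefficients equal to one and $\Lambda_M=I$. The DAG $M$ refines every member $H$. By (\ref{eq:refine}), a node keeps its coefficients in $H$ if all the edges into it remain directed. This applies to $Y$, and to $C_j$ if $H$ has $X \ra C_j$. So, $\tau_H(X,Y)$ is the number of edges $X \ra C_j$ in $H$. Its maximum over the minimally oriented members is the largest number of simultaneously satisfiable clauses.
\end{proof}

\subsection{LARGE CLIQUES AND JOINT INTERVENTIONS}

The exponential time hypothesis (ETH) implies that the independence number of a graph with $k$ nodes cannot be computed in time $2^{o(k)}$ \citep{IPZ2001}.

\begin{theorem}\label{the:hard}
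(a) Computing the sharp upper bound on the total effect of a node on another is NP-hard. Under ETH, it cannot be done in time $2^{o(\omega)}$ times a polynomial. This remains true if only the DAGs in the class are considered. (b) For a set $X$ and a node $Y$, computing the maximum over the members of a given coefficient of the mean of $Y$ under $do(x)$ is NP-hard, even if $G^*$ is a DAG.
\end{theorem}

\begin{proof}
Take an undirected graph on $\{1,\ldots,k\}$ with independence number $\alpha$. Let $a_{ii}=1$, let $a_{ij}=-1$ if $i$ and $j$ are adjacent, and let $a_{ij}=0$ otherwise. For subsets $S$ and $T$, let $a(S,T)=\sum_{i \in S, j \in T}a_{ij}$. This is at most $|S \cap T|$ minus the number of edges within $S \cap T$, which is at most $\alpha$. Taking $S=T$ to be a largest independent set shows that $\max a(S,T)=\alpha$.

(a) Use the $n=2k+2$ nodes $X$, $Y$, $C_1,\ldots,C_k$, $D_1,\ldots,D_k$, and let $G^*$ be complete and undirected. Every CG with these adjacencies is a member, every regular Gaussian distribution is Markovian, and $\omega=n$. By Lemma \ref{lem:reg}, the possible total effects are the values $f_{XY}(W)$ with $X \in W$. Each is attained by a DAG, namely one that orders $W \sm X$ first and $X$ next.

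Let $\Gamma$ be the symmetric matrix with $\Gamma_{XC_i}=\Gamma_{D_jY}=1$, $\Gamma_{C_iD_j}=a_{ij}$, and zeros elsewhere. Let $\Sigma=I+\delta\Gamma$ with $\delta=1/(8n^3)$, which is positive definite. If $Y \in W$, then $f_{XY}(W)=0$. Otherwise,
\[
f_{XY}(W)=\sum_{m \geq 0}(-1)^m\delta^{m+1}\big((\Gamma_{WW})^m\,\Gamma_{WY}\big)_X.
\]
The terms with $m=0,1$ vanish. The term with $m=2$ is $\delta^3a(S,T)$, where $S=\{i \mid C_i \in W\}$ and $T=\{j \mid D_j \in W\}$. The rest is bounded in absolute value by $\sum_{m \geq 3}\delta^{m+1}n^m \leq 2\delta^4n^3=\delta^3/4$. So, $\alpha$ is the integer nearest to the upper bound divided by $\delta^3$.

(b) Let $X=\{X_0,X_1,\ldots,X_k\}$, and let $M$ be the DAG with the edges
\[
X_0 \ra C_i \la R, \qquad C_i \ra X_j, \qquad C_i \ra D_j, \qquad X_j \ra D_j \la R', \qquad D_j \ra Y
\]
for $1 \leq i,j \leq k$. The edges of the triplexes $(X_0,C_i,R)$ and $(X_j,D_j,R')$ are never reversed, and all the other edges are strong by (P). So, $G^*=M$, and $M$ refines every member. For a member $H$, let $S=\{i \mid X_0 \ra C_i \text{ is in } H\}$ and $T=\{j \mid X_j - D_j \text{ is in } H\}$. Every pair $(S,T)$ occurs. To see it, keep all the other edges directed. This creates no semidirected cycle and destroys no triplex. It creates no triplex at $X_j$, since $C_i$ and $D_j$ are adjacent, nor at $X_0$, which has no parents.

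Define $p$ by $M$ with $\Lambda_M=I$, coefficient $a_{ij}$ on $C_i \ra X_j$, coefficient one on $X_0 \ra C_i$, $X_j \ra D_j$ and $D_j \ra Y$, and zero elsewhere. By (\ref{eq:refine}), the equations of $H$ are as follows, up to the errors. We have $C_i=X_0$ if $i \in S$, and $C_i=0$ otherwise. We have $D_j=\sum_i a_{ij}C_i$ if $j \in T$, and $D_j=X_j$ otherwise. Finally, $Y=\sum_j D_j$. Hence, the coefficient of $x_0$ in the mean of $Y$ under $do(x)$ is $a(S,T)$, and its maximum is $\alpha$.
\end{proof}

\section{DISCUSSION}\label{sec:dis}

Strong edges turn out to be all that is needed to decide whether a causal effect is identifiable from an AMP EG. When it is not, the possible effects can be listed without repetition and, for a single treatment, the extreme ones can be found without listing them. Thus, exact bounds do not require assuming that the true CG is maximally oriented. Assuming instead that it is minimally oriented makes the problem NP-hard, even when the EG is a DAG.

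Our results concern linear Gaussian models, and they take $G^*$ and $\Sigma$ as known. The bounds are on the total effect, i.e.\ on the mean of $p(y|do(x))$, and they do not account for sampling error. The distributions in Section \ref{sec:hard} are Markovian but need not be faithful, although the first statement of Theorem \ref{the:min} is purely graphical. We do not know whether $\omega$ in Theorem \ref{the:bounds} can be replaced with its analogue for the adjacents of $X$, or whether the theorem extends to a fixed number of simultaneous treatments. It would also be interesting to extend Theorem \ref{the:id} to conditional effects.

\end{document}
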